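\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setenumerate[0]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title[Fractional neuronal models observed away from the origin]
{Identification of generalized fractional neuronal models without
observations near the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fractional neuronal model $D^\alpha V=AV+\eta$ with $A<0$ and
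$V_0=1$. The latent mean-reverting input $\eta$ is driven by a continuous,
square-integrable noise with stationary increments and unknown law. The
existing estimators of $(\alpha,A)$ need observations ever closer to time
zero. We ask when these can be replaced by one long recording, continuous or
equally spaced, that starts at a positive time. If the stationary part of the
recording satisfies Szeg\H{o}'s condition, the answer depends on an explicit
integral of its outer function. When the integral diverges, a single function
of the infinite recording returns $\alpha$, $A$ and the mean input $b$ almost
surely, for all ergodic inputs with $b\neq-A$. When it converges and the noise
is Gaussian, we construct models with different parameters and equivalent laws.
For fractional Brownian noise the integral diverges exactly when
$\alpha+H\le1$, with $\max(H,1/2)$ in place of $H$ for equally spaced data.
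Above this threshold the neuron cannot be consistently distinguished from a
classical leaky integrator with colored input. Over compact parameter boxes
with $b\ne-A$, and Gaussian noises whose spectrum is dominated by the
fractional Brownian one, we prove matching upper and lower bounds on the
minimax risk. On the critical line the rate for $\alpha$ is $(\log T)^{-3/2}$,
where $T$ is the horizon.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Fractional integrate-and-fire models replace the time derivative of the
membrane potential by a Caputo derivative $D^\alpha$ of order
$\alpha\in(0,1)$. The potential then relaxes like a power of time, which has
been used to account for adaptation \cite{Pirozzi,Teka}. Ilmonen, Laurikkala,
Pirozzi, Caputo and Viitasaari \cite{ILPCV} combined this mechanism with a
very general second source of memory. Their model is
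\begin{equation}\label{eq:model}
\begin{aligned}
D^\alpha V_t&=AV_t+\eta(t), & V_0&=1,\\
d\eta(t)&=\Theta(b-\eta(t))\,dt+\sigma\,dG_t, & \eta(0)&=0,
\end{aligned}
\end{equation}
where $G$ has stationary increments and only $V$ is observed. They estimate
$(\alpha,A)$ from $V_t$ and $V_{2t}$ as $t\to0$ \cite[Theorem 2.3]{ILPCV}.
This requires H\"older continuity of $\eta$ of an order above $\alpha$, but no
knowledge of the law of $G$. The cost lies in the design: their simulations
place $10^4$ observations in $[0,10^{-3}]$. The long recording that follows
serves only to estimate the parameters of the input.

We ask how far the small-time data can be dispensed with while the law of $G$
remains unknown. The stationary covariance cannot separate the two sources of
memory, since a change of $(\alpha,A)$ can be absorbed into the spectrum of
$G$. What remains is a trace of the initial condition. It has size
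$t^{-\alpha}$ and is buried in noise that does not decay.

For deterministic fractional equations the order can be read off at either end
of the time axis \cite{HNWY}; see \cite{AY,Tok} for recent small-time and
late-time results. Drift estimation for Volterra Ornstein--Uhlenbeck processes
with a known kernel and Brownian noise is treated in \cite{BFK}. The closest
statistical work concerns power-law trends. Wu \cite{Wu} showed that, under
regular independent errors, consistent nonlinear regression needs trends whose
differences are not square summable. Robinson \cite{Rob} estimated exponents
above $-1/2$ under weak dependence. Hualde and Nielsen \cite{HN} allowed
parametric fractional errors and estimated the exponent when the trend is
stronger than the noise. In our notation this is the range $\alpha+H<1$, so
that threshold and the polynomial upper bound below have counterparts in their
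work. In \eqref{eq:model}, however, the spectrum need not follow a power law.
Moreover, the transient is random and correlated with the stationary noise.

Our first contribution is a criterion that covers every spectrum satisfying
Szeg\H{o}'s condition. Let $h$ be the outer function of the stationary part of
the recording, and put
\[
J(\alpha)=\int_0^1\!\!\int_0^1
\frac{(xy)^{\alpha-1}}{h(x)h(y)(x+y)}\,dx\,dy .
\]
If $J(\alpha)<\infty$ and the noise is Gaussian, there are models with other
parameters whose recordings have an equivalent law. Observations near the
origin are then indispensable. If $J(\alpha)=\infty$, the input is ergodic and
$b\ne-A$, one infinite recording determines $(\alpha,A,b)$. This direction
needs neither Gaussianity nor H\"older continuity.

Our second contribution is the minimax rate at a finite horizon, for Gaussian
noises spectrally dominated by fractional Brownian motion (fBm) and compact
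parameter boxes with $b\neq-A$. The risk decays polynomially below the
threshold and logarithmically on it, and it stays bounded away from zero above
it. To our knowledge the criterion, the lower bounds and the critical rates are
new. The use of Hardy spaces to compare Gaussian laws is classical \cite{IR}.

Section \ref{sec:theory} proves the criterion. Section \ref{sec:illustrations}
evaluates it in examples and derives the minimax rates. Section
\ref{sec:conclusions} discusses what is left open.

\section{Theoretical approach}\label{sec:theory}

In \eqref{eq:model} we assume $0<\alpha<1$, $A<0$ and $\Theta,\sigma>0$, and we
write
\[
a=-A,\qquad \beta=b/a .
\]
The noise $G$ is two-sided, centered and square integrable, with continuous
paths and stationary increments. Then
$U_t=\sigma\int_{-\infty}^te^{-\Theta(t-s)}dG_s$ is stationary, and
\[
\eta(t)=b+U_t-e^{-\Theta t}(b+U_0).
\]
Conversely, every centered, square-integrable, continuous stationary process
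$U$ arises in this way for every $\Theta>0$, with
$\sigma G_t=U_t-U_0+\Theta\int_0^tU_s\,ds$; see \cite{Vasicek,Vout}. We may
therefore specify the noise through $U$. Its spectral measure $\mu$ is defined
by $\E U_tU_0=\int e^{i\omega t}\mu(d\omega)$. We write $\|\cdot\|_2$ for the
norm of $L^2(\Omega)$, and $C$ for constants that may change from line to line.

By \cite[(2.3)]{ILPCV},
$V_t=E_\alpha(-at^\alpha)+\int_0^tk(t-s)\eta(s)\,ds$, where
$k(t)=t^{\alpha-1}E_{\alpha,\alpha}(-at^\alpha)$ has Laplace transform
$1/(s^\alpha+a)$. Both Mittag-Leffler functions are mixtures of exponentials
\cite{Mainardi}:
\begin{equation}\label{eq:mixture}
\begin{gathered}
E_\alpha(-at^\alpha)=a\int_0^\infty e^{-xt}\rho(x)\,dx,\qquad
k(t)=\int_0^\infty e^{-xt}x\rho(x)\,dx,\\
\rho(x)=\frac{\sin\pi\alpha}{\pi}\,
\frac{x^{\alpha-1}}{x^{2\alpha}+2ax^\alpha\cos\pi\alpha+a^2}
\le C\min(x^{\alpha-1},x^{-\alpha-1}).
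\end{gathered}
\end{equation}
The classical case $\alpha=1$ will occur as an alternative model. There
$\rho(x)\,dx$ is to be read as $a^{-1}\delta_a(dx)$. Define
\begin{gather*}
X_t=\int_0^\infty k(s)U_{t-s}\,ds,\qquad
M(x)=x\int_0^\infty e^{-xs}U_{-s}\,ds,\\
q_t=\int_0^tk(t-s)e^{-\Theta s}ds
=\int_0^\infty\frac{e^{-xt}-e^{-\Theta t}}{\Theta-x}\,x\rho(x)\,dx .
\end{gather*}
Since $\|M(x)\|_2\le\|U_0\|_2$, we have $\int|M|\rho\,dx<\infty$ almost surely.
Fubini's theorem gives
\begin{equation}\label{eq:decomp}
\begin{gathered}
V_t=\beta+m_t+X_t-R_t,\\
m_t=(a-b)\int_0^\infty e^{-xt}\rho(x)\,dx-bq_t,\qquad
R_t=\int_0^\infty e^{-xt}M(x)\rho(x)\,dx+U_0q_t .
\end{gathered}
\end{equation}
The transients $m_t$ and $R_t$ tend to zero almost surely. The process $X$ is
stationary, with spectral measure $\mu_X=|(i\omega)^\alpha+a|^{-2}\mu$.

Fix $t_0>0$. A \emph{recording} is $(V_t)_{t\in\TT}$. It is \emph{continuous}
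if $\TT=[t_0,\infty)$, and \emph{sampled} if
$\TT=\{t_0+n\Delta:n\ge0\}$ for a fixed $\Delta>0$. In the continuous case we
set $\Delta=1$.

\begin{definition}
Let $f_0(\omega)\,d\omega/2\pi$ be the absolutely continuous part of $\mu_X$.
Put $f=f_0$ for a continuous recording, and
$f(\omega)=\sum_{n\in\mathbb Z}f_0(\omega+2\pi n/\Delta)$ for a sampled one.
Under Szeg\H{o}'s condition
\begin{equation}\label{eq:szego}
\int_\R\frac{\log f(\omega)}{1+\omega^2}\,d\omega>-\infty
\end{equation}
we define, for $\re z>0$ and $0<\gamma\le1$,
\[
h(z)=\exp\Big(\frac1{2\pi}\int_\R\frac{z\log f(\omega)}{z^2+\omega^2}\,
d\omega\Big),\qquad
J(\gamma)=\int_0^1\!\!\int_0^1
\frac{(xy)^{\gamma-1}}{h(x)h(y)(x+y)}\,dx\,dy .
\]
\end{definition}

\begin{remark}
Condition \eqref{eq:szego} says that $X$, observed in the chosen way, cannot be
predicted linearly from its past without error. It is assumed throughout this
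section. The function $J$ is nonincreasing. It depends only on the covariance
of $X$ on $\TT$, and not on $t_0$.
\end{remark}

Theorem \ref{thm:equivalence} treats the case $J(\alpha)<\infty$, and Theorem
\ref{thm:recovery} the case $J(\alpha)=\infty$. Both use the fact that the
exponentials in \eqref{eq:mixture} have explicit, positive inner products in
the Cameron--Martin space of $X$. We begin with this fact.

A \emph{filter} is a finite sum $p(z)=\sum_jw_je^{-zt_j}$ with $w_j\in\R$ and
$t_j\in\TT$. We write
\[
p[Y]=\sum_jw_jY_{t_j},\qquad
\|p\|^2=\Var p[X]=\int|p(i\omega)|^2\mu_X(d\omega).
\]
Let $\HH$ be the real Hilbert space obtained by closing the filters in
$L^2(\mu_X)$. The map $p\mapsto p[X]$ extends to an isometry on $\HH$. Let
$\mathcal Q$ consist of the real sums $\sum_jw_je^{-zs_j}$ with
$s_j\in\TT-t_0$. Let $\mathcal P$ be the countable set of filters
$e^{-t_0z}u(z)^2$, where $u\in\mathcal Q\setminus\{0\}$ has rational $w_j$ and
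$s_j/\Delta$. These filters are nonnegative on $(0,\infty)$. Finally, put
\[
K(z,x)=\frac{e^{-t_0(z+x)}S(z+x)}{h(z)h(x)},\qquad
S(z)=\begin{cases}1/z&\text{(continuous)},\\
\Delta/(1-e^{-\Delta z})&\text{(sampled)}.\end{cases}
\]
Since $1/x\le S(x)\le1/x+\Delta$, the integral $J(\gamma)$ is comparable to
$\int_0^1\int_0^1(xy)^{\gamma-1}K(x,y)\,dx\,dy$.

\begin{lemma}\label{lem:hardy}
\leavevmode
\begin{enumerate}
\item There is a smooth curve $(e_x)_{x>0}$ in $\HH$ such that
$\langle p,e_x\rangle=p(x)$ for every filter $p$, and
$\langle e_x,e_y\rangle=K(x,y)>0$.
\item For $\xi\in\HH$, the function $F(x)=\langle\xi,e_x\rangle$ extends
analytically to $\re z>0$. Its nontangential limits equal $\xi$ Lebesgue almost
everywhere on the imaginary axis. In the sector
$\Sigma=\{|\arg z|<\pi/4\}$,
\[
|F(z)|\le\|\xi\|e^{C/|z|}\quad(|z|\le1),\qquad
|F(z)|\le C\|\xi\|e^{-t_0|z|/2}\quad(|z|\ge1).
\]
\item For $0<\delta<1$, the vector $\int_\delta^1x^{\alpha-1}e_x\,dx$ lies in
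the closure of $\mathcal P$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use standard facts on Hardy spaces \cite{Koosis}. In the continuous case let
$\nu=\mu_X$, and let $\mathbb H^r$ be the Hardy space of $\re z>0$. In the
sampled case let $\nu$ be the image of $\mu_X$ on
$\R/(2\pi/\Delta)\mathbb Z$, and let $\mathbb H^r$ be the Hardy space of the
disc in the variable $e^{-\Delta z}$. With boundary measure $d\omega/2\pi$, the
reproducing kernel of $\mathbb H^2$ is $S(z+\bar w)$. The function
$h\in\mathbb H^2$ is outer, and $|h(i\omega)|^2=f(\omega)$.

Let $r\in\{2,4\}$, and let $g\in\mathbb H^r$ be real on $(0,\infty)$. We claim
that $gh^{-2/r}$, set equal to zero on the singular part of $\nu$, belongs to
the closure of $\mathcal Q$ in $L^r(\nu)$. Suppose that $\phi\in L^{r'}(\nu)$
annihilates $\mathcal Q$, where $1/r+1/r'=1$. By the F.\ and M.\ Riesz theorem
$\phi f\in\mathbb H^1$, and in the sampled case this function vanishes at the
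center of the disc. Since $|\phi fh^{-2/r}|^{r'}=|\phi|^{r'}f$ is integrable,
Smirnov's theorem gives $\phi fh^{-2/r}\in\mathbb H^{r'}$. Hence
$\int gh^{-2/r}\phi f\,d\omega=0$. The Hahn--Banach theorem yields approximants
with complex coefficients. By the symmetry of $\nu$ we may replace the
coefficients by their real parts, which proves the claim.

Taking $r=2$ and $g=S(\cdot+x)$ shows that $e_x=K(\cdot,x)$, set equal to zero
on the singular part, belongs to $\HH$. The map $\xi\mapsto e^{t_0z}h\xi$ is a
contraction from $\HH$ into $\mathbb H^2$. The reproducing formula and the
smoothness of $K$ now give (i). They also give the extension and the boundary
values in (ii), together with the bound
\[
|F(z)|\le\|\xi\|\,e^{-t_0\re z}S(2\re z)^{1/2}/|h(z)| .
\]
In $\Sigma$ we have $|z^2+\omega^2|\ge(|z|^2+\omega^2)/2$. Thus $|\log h(z)|$
is $O(1/|z|)$ at zero and, by dominated convergence, $o(|z|)$ at infinity. This
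proves (ii).

The vector in (iii) equals $e^{-t_0z}g/h$, where
\[
g(z)=\int_\delta^1S(z+x)e^{-t_0x}x^{\alpha-1}h(x)^{-1}dx .
\]
Here $g\in\mathbb H^2$ and $\re g>0$, so $\sqrt g\in\mathbb H^4$. By the claim
there are $u_n\in\mathcal Q$ with $u_n\to\sqrt g\,h^{-1/2}$ in $L^4(\nu)$. We
may take their data to be rational. Then $e^{-t_0z}u_n^2\in\mathcal P$
converges to the required vector in $\HH$.
\end{proof}

The random transient $R$ is built from the same noise as $X$. Even when it is
small, it could create an exact linear relation among the observations, and
such a relation might reveal the parameters. The next lemma excludes this.

\begin{lemma}\label{lem:injective}
Let $0<\alpha\le1$ and $\zeta(x)=x+\|M(x)\|_2$. Suppose that
\begin{equation}\label{eq:energy}
\int_0^1\!\!\int_0^1\zeta(x)\zeta(y)K(x,y)\rho(x)\rho(y)\,dx\,dy<\infty .
\end{equation}
Then the improper integrals in
\[
\mathbf q=\int_0^\infty\frac{e_x-e_\Theta}{\Theta-x}\,x\rho(x)\,dx,\qquad
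\mathbf R=\int_0^\infty M(x)e_x\,\rho(x)\,dx+U_0\mathbf q
\]
converge in $\HH$ and $L^2(\Omega;\HH)$, respectively. Define
$L\xi=\xi[X]-\langle\xi,\mathbf R\rangle$ and $B=L^*L$. Then
$\Var p[V]=\langle Bp,p\rangle$ for all filters, the operator $B$ is
invertible, and the Hilbert--Schmidt norm of $B-\mathrm{Id}$ is at most
$2\|\mathbf R\|_2+\|\mathbf R\|_2^2$.
\end{lemma}

\begin{proof}
Since $K>0$, for a compact interval $I\subset(0,\infty)$ and a possibly random
function $g$ we have
\begin{equation}\label{eq:positive}
\E\Big\|\int_Ig(x)e_x\rho(x)\,dx\Big\|^2
\le\int_I\!\int_I\|g(x)\|_2\|g(y)\|_2K(x,y)\rho(x)\rho(y)\,dx\,dy .
\end{equation}
Together with \eqref{eq:energy}, this gives convergence at zero. Convergence at
$\Theta$ and at infinity follows from Lemma \ref{lem:hardy}(i)--(ii). By
\eqref{eq:decomp}, $Lp=p[X-R]$. The map
$\xi\mapsto\langle\xi,\mathbf R\rangle$ has Hilbert--Schmidt norm
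$\|\mathbf R\|_2$, which gives the bound on $B-\mathrm{Id}$. By the Fredholm
alternative it remains to prove that $L$ is injective.

Suppose that $L\xi=0$, and let $F(x)=\langle\xi,e_x\rangle$. Applying
\eqref{eq:positive} to $g=\zeta\operatorname{sgn}F$ on $(0,1)$, and Lemma
\ref{lem:hardy}(ii) on $[1,\infty)$, we obtain
\begin{equation}\label{eq:Fint}
\int_0^\infty|F(x)|\zeta(x)\rho(x)\,dx<\infty .
\end{equation}
Consider the isometry into $L^2(\mu)$ that sends $U_t$ to $e^{-zt}$, where
$z=i\omega$. It sends $\xi[X]$ to $\xi(z)/((-z)^\alpha+a)$ and $M(x)$ to
$x/(x-z)$. Hence $L\xi=0$ implies that $\xi=\Phi$ at $\mu$-almost every
$\omega\neq0$, where
\[
\Phi(z)=\big((-z)^\alpha+a\big)\Big(\langle\xi,\mathbf q\rangle
+\int_0^\infty\frac{F(x)\,x\rho(x)}{x-z}\,dx\Big).
\]
By \eqref{eq:Fint}, $\Phi$ is analytic on $\mathbb C\setminus[0,\infty)$. By
\eqref{eq:szego}, the symmetric measure $\mu$ has a nonzero absolutely
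continuous part. So $F-\Phi$ has nontangential limit zero on a set of positive
measure in each half of the imaginary axis. The Luzin--Privalov uniqueness
theorem \cite{Koosis} gives $F=\Phi$ in both open quadrants of the right
half-plane. Thus $F$ extends analytically to $\mathbb C\setminus\{0\}$.

Outside $\Sigma$ we have $|x-z|\ge|z|/\sqrt2$ for all $x>0$. There the formula
for $\Phi$ shows that $F(z)=O(|z|)$ at infinity. By dominated convergence it
also shows that $zF(z)\to0$ at zero. Next consider $F(1/w)/w$ on
$\Sigma\cap\{|w|>1\}$. This function is bounded on the boundary, and it is
$O(e^{C|w|})$ by Lemma \ref{lem:hardy}(ii). The sector has opening $\pi/2$, so
the function is bounded by the Phragm\'en--Lindel\"of principle. Hence $zF(z)$
has a removable singularity at zero, with value zero.

It follows that $F$ is entire. It is $O(|z|)$ at infinity, hence affine, and it
tends to zero along the positive axis. Therefore $F=0$. This gives
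$\langle\xi,\mathbf R\rangle=0$, so $\xi[X]=L\xi=0$ and $\xi=0$.
\end{proof}

We shall use the following form of the Feldman--H\'ajek theorem
\cite{Bogachev,IR}. Let $Y,Y'$ be Gaussian processes on a subset of $\TT$.
Suppose that all filters supported there satisfy
\[
\Var p[Y]=\langle Bp,p\rangle,\quad \Var p[Y']=\langle B'p,p\rangle,\quad
|\E p[Y']-\E p[Y]|\le d\,\|p\|,
\]
where $B,B'$ are bounded, positive and invertible, and $B'-B$ is
Hilbert--Schmidt. Then the two laws are equivalent. Moreover, Pinsker's
inequality for the finite-dimensional marginals gives
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(Y,Y')\le C\big(\|B'-B\|_{\mathrm{HS}}+d\big),
\end{equation}
where $C$ depends only on $\|B^{-1}\|$.

\begin{thm}\label{thm:equivalence}
Suppose that $U$ is Gaussian, that \eqref{eq:szego} holds, and that
$J(\alpha)<\infty$.
\begin{enumerate}
\item The laws of $(V_t)_{t\in\TT}$ and $(\beta+X_t)_{t\in\TT}$ are equivalent.
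Their total variation distance tends to zero as $t_0\to\infty$.
\item Let $\alpha'\in[\alpha,1]$, $A'<0$, $\Theta'>0$ and $b'=bA'/A$. For a
continuous recording, assume in addition that $\alpha'=\alpha$ or that
$\int|\omega|^{2r}\mu(d\omega)<\infty$ for some $r>\alpha'-\alpha$. Then there
is a Gaussian noise $G'$ for which the solution $V'$ with these parameters
satisfies \textnormal{(i)} with the same process $\beta+X$. In particular, the
recordings of $V$ and $V'$ have equivalent laws.
\end{enumerate}
\end{thm}

\begin{proof}
The function $\zeta$ is bounded on $(0,1)$, so $J(\alpha)<\infty$ implies
\eqref{eq:energy}. By \eqref{eq:positive} it also implies the convergence of
\[
\mathbf m=(a-b)\int_0^\infty e_x\rho(x)\,dx-b\mathbf q .
\]
We have $p[m]=\langle p,\mathbf m\rangle$. Lemma \ref{lem:injective} and the
Feldman--H\'ajek theorem therefore give the equivalence. The kernel $K$ depends
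on $t_0$ only through the factor $e^{-t_0(x+y)}$. As $t_0\to\infty$, it
decreases to zero, and its derivatives tend to zero uniformly near
$(\Theta,\Theta)$. Hence $\|\mathbf m\|$ and $\|\mathbf R\|_2$ tend to zero by
dominated convergence, and \eqref{eq:tv} completes the proof of (i). The same
proof applies to a model of order one with no condition on $J$, because
$\rho(x)\,dx$ is then a point mass.

For (ii), put $a'=-A'$ and note that $b'/a'=\beta$ and
$J(\alpha')\le J(\alpha)$. By (i), it suffices to find a continuous stationary
Gaussian process $U'$ whose response $X'$ has the same law on $\TT$ as $X$. If
$\alpha'=\alpha$, take $U'=U+(a'-a)X$, for which $X'=X$. In the remaining
continuous case, give $U'$ the spectral measure
\begin{equation}\label{eq:twin}
\mu'=|(i\omega)^{\alpha'}+a'|^2\mu_X .
\end{equation}
It is finite and has a moment of positive order, so $U'$ has a continuous
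version. In the sampled case, first fold $\mu_X$ onto
$[-\pi/\Delta,\pi/\Delta]$, dividing any mass at the endpoints equally. This
preserves the covariances at multiples of $\Delta$. Then use \eqref{eq:twin}
with the folded measure, which has compact support.
\end{proof}

No estimator can converge in probability to two different values under two
equivalent laws. Thus Theorem \ref{thm:equivalence} rules out consistent
estimation even if the law of $X$ on $\TT$ is revealed. In the opposite case
nothing about the noise needs to be revealed. We call the input \emph{ergodic}
if $U$ is ergodic under the shift by $\Delta$. This holds if $U$ is Gaussian
and $\mu$ has no atoms, a property that the construction above preserves.

\begin{thm}\label{thm:recovery}
For each $\TT$ there is a measurable map $\Psi:\R^\TT\to\R^3$ such that
\[
\Psi\big((V_t)_{t\in\TT}\big)=(\alpha,A,b)\quad\text{almost surely}
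\]
in every model with an ergodic input that satisfies \eqref{eq:szego},
$b\ne-A$ and $J(\alpha)=\infty$.
\end{thm}

\begin{proof}
For $p\in\mathcal P$ let $I_p(\gamma)=\int_0^1p(x)x^{\gamma-1}dx$. This is
positive and decreasing in $\gamma$, so
\[
\mathcal G=\Big\{\gamma\in(0,1]:
\sup_{p\in\mathcal P}I_p(\gamma)/\|p\|=\infty\Big\}
\]
is an interval with left endpoint zero, or is empty. We first show that
$\alpha\in\mathcal G$. Put $\xi_\delta=\int_\delta^1x^{\alpha-1}e_x\,dx$. Since
$p\ge0$, we have $I_p(\alpha)\ge\langle p,\xi_\delta\rangle$. By Lemma
\ref{lem:hardy}(iii), the supremum at $\gamma=\alpha$ is at least
$\|\xi_\delta\|$. This tends to infinity as $\delta\to0$, because
$J(\alpha)=\infty$.

Next we choose filters using only the recording. By \eqref{eq:decomp} and the
ergodic theorem, almost surely and for all $p\in\mathcal P$,
\begin{equation}\label{eq:birkhoff}
\frac1N\sum_{n<N}V_{t_0+n\Delta}\to\beta,\qquad
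\frac1N\sum_{n<N}p[V_{\cdot+n\Delta}-\beta]^2\to\|p\|^2 .
\end{equation}
The recording therefore determines $\beta$, the norms $\|p\|$ and the set
$\mathcal G$. Let $\gamma_*=\sup\mathcal G$. Put $\gamma_n=\gamma_*$ if
$\gamma_*\in\mathcal G$, and $\gamma_n=n\gamma_*/(n+1)$ otherwise. In a fixed
enumeration of $\mathcal P$, let $p_n$ be the first filter with
$I_{p_n}(\gamma_n)>2^n\|p_n\|$. These choices are measurable and almost surely
nonrandom. For large $n$ we have $\gamma_n\ge\alpha$, and hence
\[
I_n:=I_{p_n}(\alpha)>2^n\|p_n\| .
\]
Since $p_n(x)\le\|p_n\|\,\|e_x\|$, the probability measures
$\pi_n(dx)=I_n^{-1}p_n(x)x^{\alpha-1}dx$ on $(0,1)$ converge weakly to the
point mass at zero.

We claim that, almost surely,
\begin{equation}\label{eq:limit}
\frac{p_n[V-\beta]}{I_n}\to
\kappa:=\frac{(1-\beta)\sin\pi\alpha}{\pi a}\ne0 .
\end{equation}
By \eqref{eq:decomp},
\begin{align*}
p_n[V-\beta]=p_n[X]&+\int_0^\infty p_n(x)\big(a-b-M(x)\big)\rho(x)\,dx\\
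&-(b+U_0)\int_0^\infty\frac{p_n(x)-p_n(\Theta)}{\Theta-x}\,x\rho(x)\,dx .
\end{align*}
Chebyshev's inequality and the Borel--Cantelli lemma give $p_n[X]=o(I_n)$
almost surely. Fix $\delta<\min(1,\Theta/2)$. On $[\delta,\infty)$ the curve
$e_x$ is bounded and smooth, so both integrals over this range are almost
surely $O(\|p_n\|)=o(I_n)$. Over $(0,\delta)$, the second integral is at most
$C\delta I_n+C\|p_n\|$ in absolute value. The first integral over $(0,\delta)$
equals
\[
I_n\int_0^\delta\big(a-b-M(x)\big)x^{1-\alpha}\rho(x)\,\pi_n(dx).
\]
Now $M(x)$ is an Abel mean of the past of $U$, so $M(x)\to0$ almost surely as
$x\to0$ by the ergodic theorem. The last integrand therefore tends to $\kappa$
at zero. Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:limit}.

Finally, $I_{p_n}(\gamma)/I_n=\int x^{\gamma-\alpha}\pi_n(dx)$ tends to
infinity for $\gamma<\alpha$ and to zero for $\gamma>\alpha$. Consequently
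\[
\alpha=\sup\big\{\gamma\in\mathbb Q\cap(0,1):
p_n[V-\beta]/I_{p_n}(\gamma)\to0\big\}\quad\text{almost surely}.
\]
Once $\alpha$ is known, \eqref{eq:limit} gives $\kappa$, hence $a$, and then
$b=a\beta$. These operations define $\Psi$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:recovery}, the law of the recording
is singular to its law in every model with an ergodic input and a different
triple $(\alpha',A',b')$. If the limits in \eqref{eq:birkhoff} differ, this is
clear. Otherwise the two models share $\beta$, $J$ and the filters $p_n$. If
$\alpha'\le\alpha$, the map $\Psi$ separates them. If $\alpha'>\alpha$, the
proof of \eqref{eq:limit} gives $p_n[V'-\beta]/I_n\to0$. Thus, for an ergodic
Gaussian input with \eqref{eq:szego} and $b\ne-A$, the recording determines
$(\alpha,A,b)$ if and only if $J(\alpha)=\infty$.
\end{remark}

\section{Analytical illustrations}\label{sec:illustrations}

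We evaluate the criterion in Section \ref{sec:examples} and turn to finite
horizons in Section \ref{sec:estimation}. For $H\in(0,1)$ we put
\[
\bar H=H\quad\text{(continuous recording)},\qquad
\bar H=\max(H,1/2)\quad\text{(sampled recording)}.
\]

\subsection{Examples}\label{sec:examples}

Let $G$ be an fBm with Hurst index $H$. By \cite{CKM},
\[
\mu(d\omega)=c_H\sigma^2\frac{|\omega|^{1-2H}}{\Theta^2+\omega^2}\,d\omega .
\]
For a continuous recording,
$f(\omega)\asymp|\omega|^{1-2H}(1+|\omega|)^{-2-2\alpha}$. For a sampled one,
$f(\omega)\asymp|\omega|^{1-2H}+1$ on $[-\pi/\Delta,\pi/\Delta]$. In both cases
\eqref{eq:szego} holds, and $f(\omega)\asymp|\omega|^{1-2\bar H}$ near zero.
The Poisson integral of $\log|\omega|$ at $x$ is $\log x$, and
$\|M(x)\|_2^2=\int x^2(x^2+\omega^2)^{-1}\mu(d\omega)$. Hence, for $0<x\le1$,
\begin{equation}\label{eq:fbm}
h(x)\asymp x^{1/2-\bar H},\qquad \|e_x\|\asymp x^{\bar H-1},\qquad
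\zeta(x)\le Cx^{1-H}.
\end{equation}
The integrand of $J(\alpha)$ is therefore comparable to
$(xy)^{\alpha+\bar H-3/2}/(x+y)$. In polar coordinates we find that
\begin{equation}\label{eq:threshold}
J(\alpha)=\infty\quad\Longleftrightarrow\quad\alpha+\bar H\le1 .
\end{equation}

The measure $\mu$ has moments of all orders below $2H$. So Theorem
\ref{thm:equivalence}(ii) allows $\alpha'=1$ whenever $\alpha+\bar H>1$, for
both kinds of recording. The fractional neuron is then statistically equivalent
to a classical leaky integrator with colored input, in the sense that their
recordings have the same null sets. Of the four pairs $(\alpha,H)$ simulated in
\cite{ILPCV}, the pair $(0.5,0.5)$ is critical and the other three lie above
the threshold. If $1/2<\alpha\le1-H$ and $b\neq-A$, a continuous recording
determines $(\alpha,A,b)$, but no sampled recording does, however small
$\Delta$ is.

The condition $b\ne-A$ cannot be dropped from Theorem \ref{thm:recovery}. By
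\eqref{eq:fbm}, $\int_0^1\zeta(x)\|e_x\|\rho(x)\,dx<\infty$, so
\eqref{eq:energy} holds for fBm for every $\alpha$. If $b=a$, then
$\mathbf m=-b\mathbf q$, and the proof of Theorem \ref{thm:equivalence} with
$\alpha'=\alpha$ goes through whatever the value of $J(\alpha)$.

In general, the growth of $\Var G_t$ does not determine the threshold. Let
\[
E=\bigcup_{j\ge1}\{\omega:4^{-j}\le|\omega|\le2\cdot4^{-j}\}.
\]
Multiply the density of $\mu$ above by $|\omega|^N$ on $E$, and leave it
unchanged elsewhere. Take $U$ Gaussian with this spectral measure. Every
interval $[x,4x]$ has a fixed proportion of its length outside $E$. Therefore
\[
\sigma^2\Var G_t=\int|e^{i\omega t}-1|^2\,
\frac{\Theta^2+\omega^2}{\omega^2}\,\mu(d\omega)\asymp t^{2H}
\]
for all $t>0$, just as for fBm. For $x\le1/16$, the interval $[x,4x]$ also has
a fixed proportion of its length inside $E$. For a continuous recording this
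gives $h(x)\le Cx^{1/2-H+cN}$ with an absolute constant $c>0$. If $N$ is large,
then $J(\alpha)=\infty$ for every $\alpha\in(0,1)$.

\subsection{Estimation}\label{sec:estimation}

Fix $H\in(0,1)$ and $\Lambda>0$. Let $\mathcal B$ be a compact box of
parameters $(\alpha,a,b,\Theta)$ with nonempty interior, contained in
$\{0<\alpha<1,\ a>0,\ b\ne a,\ \Theta>0\}$. Denote its range of orders by
$[\alpha_-,\alpha_+]$. Let $\mathcal M$ be the class of models with parameters
in $\mathcal B$ and a Gaussian $U$ satisfying
\begin{equation}\label{eq:class}
\mu(d\omega)\le\Lambda\frac{|\omega|^{1-2H}}{1+\omega^2}\,d\omega .
\end{equation}
Estimators now use only $V_t$ with $t\in\TT$ and $t\le T$. Constants may depend
on $\mathcal M$ and $\TT$, but not on $T$.

\begin{thm}\label{thm:minimax}
Let
\[
r_T=\begin{cases}
T^{\alpha_++\bar H-1}&\text{if }\alpha_++\bar H<1,\\
(\log T)^{-3/2}&\text{if }\alpha_++\bar H=1,\\
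1&\text{if }\alpha_++\bar H>1.
\end{cases}
\]
Then, as $T\to\infty$,
\begin{gather*}
\inf_{\hat\alpha}\sup_{\mathcal M}\E|\hat\alpha-\alpha|\asymp r_T,\\
\inf_{\hat A}\sup_{\mathcal M}\E|\hat A-A|\asymp
\inf_{\hat b}\sup_{\mathcal M}\E|\hat b-b|\asymp\min(1,r_T\log T).
\end{gather*}
\end{thm}

\begin{proof}[Proof of the lower bounds]
We use Le Cam's two-point bound \cite{Tsybakov}. If a parameter takes the
values $\theta$ and $\theta'$ in two models, then the larger of the two risks
is at least $|\theta-\theta'|(1-d_{\mathrm{TV}})/2$.

The first model is driven by fBm. It has $\alpha=\alpha_+$ and $b\ne0$, and
$(a,b)$ is interior to its range. The second has $\alpha'=\alpha-\epsilon$, a
value $a'$ close to $a$, $b'=a'\beta$ and $\Theta'=\Theta$. We obtain $U'$ from
$U$, on the same probability space, by the Fourier multiplier
$((i\omega)^{\alpha'}+a')/((i\omega)^\alpha+a)$. Then $X'=X$. Since
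$\alpha'\le\alpha$, the multiplier is bounded by a constant depending only on
$\mathcal B$. So $U'$ has a continuous version, and both models belong to
$\mathcal M$ for a small fixed $\sigma$.

If $\alpha+\bar H>1$, fix a small $\epsilon>0$ and $a'\ne a$. By
\eqref{eq:threshold} and Theorem \ref{thm:equivalence}(i), the two infinite
recordings have equivalent laws. Their total variation distance is therefore
less than one, which proves the lower bounds in this case.

If $\alpha+\bar H\le1$, take
\[
\epsilon=\epsilon_0r_T,\qquad a'=aT^{\epsilon},
\]
where $\epsilon_0>0$ is a constant. Then $\epsilon\log T\to0$, and both
$|a'-a|$ and $|b'-b|$ are of order $\epsilon\log T$. It suffices to prove that,
up to the horizon $T$,
\begin{equation}\label{eq:goal}
d_{\mathrm{TV}}(V,V')\le C\epsilon_0+o(1).
\end{equation}

We first compare the covariances. The bound on $\zeta$ in \eqref{eq:fbm} also
holds for $\zeta'$. Thus $\zeta'(x)\|e_x\|\rho'(x)\le Cx^{\alpha_--1}$ on
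$(0,1]$, while $\rho'(x)\le Cx^{-1-\alpha_-}$ on $[1,\infty)$. In particular,
Lemma \ref{lem:injective} applies to both models. As $T\to\infty$, we have
$\rho'\to\rho$ pointwise, and $M'(x)\to M(x)$ and $U_0'\to U_0$ in
$L^2(\Omega)$. Dominated convergence gives $\mathbf q'\to\mathbf q$ and
$\mathbf R'\to\mathbf R$. Hence $\|B'-B\|_{\mathrm{HS}}\to0$, where $B$ is
invertible and does not depend on $T$.

We next compare the means. With $g=a'\rho'-a\rho$,
\[
p[m'-m]=(1-\beta)\int_0^\infty p(x)g(x)\,dx
-\langle p,b'\mathbf q'-b\mathbf q\rangle .
\]
The last term is $o(1)\|p\|$. To bound $g$, write
\[
ax\rho(x)=\frac{\sin\pi\alpha}{\pi}\,\frac{u}{u^2+2u\cos\pi\alpha+1},\qquad
u=\frac{(xT)^\alpha}{aT^\alpha}.
\]
We have $a'T^{\alpha'}=aT^\alpha$. Differentiating in $\alpha$ with this
product held fixed gives
\begin{equation}\label{eq:g}
|g(x)|\le C\epsilon\,x^{\alpha-1}\big(1+|\log xT|\big)
\max\big(1,(xT)^{-\epsilon}\big).
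\end{equation}
Let $p$ be a filter with all $t_j\le T$ and $\|p\|=1$. We split the integral at
$1/T$ and at $1$.

For $x\le1/T$, let $\chi$ be a fixed smooth, compactly supported function equal
to one on $[0,1]$. Then $p(x)=p[\chi(\cdot/T)e^{-x\,\cdot}]$. The Fourier
transform of the function in brackets is bounded by $CT(1+T|\omega|)^{-4}$. In
the continuous case $1/f\le C|\omega|^{2H-1}(1+|\omega|)^4$. Fourier inversion
and the Cauchy--Schwarz inequality then give
\[
|p(x)|^2\le C\int\frac{T^2}{(1+T|\omega|)^8f(\omega)}\,d\omega
\le CT^{2-2\bar H}.
\]
In the sampled case the same estimate holds with the integral taken over
$[-\pi/\Delta,\pi/\Delta]$. Indeed, $|p(i\omega)|$ is periodic, and the
periodization of $(1+T|\omega|)^{-4}$ is at most $C(1+T|\omega|)^{-4}$ on this
interval. By \eqref{eq:g},
\[
\int_0^{1/T}|pg|\,dx\le C\epsilon T^{1-\bar H-\alpha}\le C\epsilon_0 .
\]

On $[1/T,1]$ we use Lemma \ref{lem:hardy}(i), \eqref{eq:fbm} and Hilbert's
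inequality $\iint v(x)v(y)(x+y)^{-1}dx\,dy\le\pi\int v^2dx$. They give
\begin{align*}
\Big|\int_{1/T}^1pg\,dx\Big|^2
&\le\Big\|\int_{1/T}^1g(x)e_x\,dx\Big\|^2
\le C\int_{1/T}^1g(x)^2x^{2\bar H-1}dx\\
&\le C\epsilon^2\int_{1/T}^1x^{2\alpha+2\bar H-3}(1+\log xT)^2dx
\le C\epsilon^2r_T^{-2}=C\epsilon_0^2 .
\end{align*}

On $[1,\infty)$, Lemma \ref{lem:hardy}(ii) bounds the contribution by
$C\epsilon\log T=o(1)$. Now \eqref{eq:tv} yields \eqref{eq:goal}, and a small
$\epsilon_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds]
The case $\alpha_++\bar H>1$ is trivial, since $\mathcal B$ is bounded. For
$\tau\ge\tau_0:=t_0+\Delta$, let $Y(\tau)$ and $\bar X(\tau)$ be the averages
of $V$ and $X$ over $\TT\cap[\tau,2\tau]$. Put $w=1/(a\tau^\alpha)$ and
\[
y(\tau)=\beta+(1-\beta)\int_1^2E_\alpha(-a\tau^\alpha u^\alpha)\,du
=\beta+(1-\beta)\,w\,\phi(\alpha,w).
\]
By \eqref{eq:mixture},
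\[
\phi(\alpha,w)=\frac{\sin\pi\alpha}{\pi}\int_1^2\!\!\int_0^\infty
\frac{e^{-ux}x^{\alpha-1}}{1+2wx^\alpha\cos\pi\alpha+w^2x^{2\alpha}}\,dx\,du .
\]
The denominator is at least $\sin^2\pi\alpha$, so $\phi$ is continuously
differentiable on $[\alpha_-,\alpha_+]\times[0,\infty)$. Moreover,
\begin{equation}\label{eq:v}
v(\tau):=y(\tau)-y(2\tau)=(1-\beta)\,w\,\psi(\alpha,w),
\end{equation}
where $\psi(\alpha,w)=\phi(\alpha,w)-2^{-\alpha}\phi(\alpha,2^{-\alpha}w)$ and
$\psi(\alpha,0)>0$.

We need two error bounds, uniform over $\mathcal M$. By \eqref{eq:class},
$\|M(x)\|_2\le Cx^{1-H}$ for all $x>0$. Since $k$ is decreasing and integrable,
$q_t\le C/t$. Replacing the average of the monotone function
$E_\alpha(-at^\alpha)$ by a Riemann sum costs at most $C/\tau$. Hence
\eqref{eq:decomp} gives
\begin{equation}\label{eq:remainder}
\|Y(\tau)-y(\tau)-\bar X(\tau)\|_2\le C\big(\tau^{H-1-\alpha}+\tau^{-1}\big).
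\end{equation}
Next, $f(\omega)\le C|\omega|^{1-2\bar H}$, and the frequency response of the
average is at most $C\min(1,1/|\tau\omega|)$. In the sampled case both bounds
hold on $[-\pi/\Delta,\pi/\Delta]$. With
$\ell(s)=\min(s^{1-\bar H},s^{-\bar H})$, we obtain
\begin{equation}\label{eq:cov}
(\tau\tau')^{1-\bar H}\,\big|\E\bar X(\tau)\bar X(\tau')\big|
\le C\int_0^\infty\ell(\tau\omega)\,\ell(\tau'\omega)\,\frac{d\omega}{\omega}.
\end{equation}

\smallskip
\emph{The case $\alpha_++\bar H<1$.} Let $\tau=T/8$. Choose
$(\hat\alpha,\hat a,\hat b)$ in the box to minimize
$\max_{j=0,1,2}|Y(2^j\tau)-y(2^j\tau)|$. Let $\varepsilon$ be the value of this
criterion at the true parameter. By \eqref{eq:remainder} and \eqref{eq:cov},
$\E\varepsilon\le CT^{\bar H-1}$. We claim that, for large $T$,
\begin{equation}\label{eq:inverse}
|\hat\alpha-\alpha|\le C\varepsilon/w,\qquad
|\hat a-a|+|\hat b-b|\le C(\varepsilon/w)\log T .
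\end{equation}
This gives the upper bounds, because $1/w\le CT^{\alpha_+}$.

As the box is bounded, we may assume that $\varepsilon/w$ is small. Mark
quantities computed at the estimate by a hat, and put
\[
\delta_1=|\hat\alpha-\alpha|,\qquad \delta_2=|\log(\hat w/w)|,\qquad
\delta_3=|\hat\beta-\beta| .
\]
At the three points used, $|\hat y-y|\le2\varepsilon$. By \eqref{eq:v},
$|v(\tau)|$ and $|v(2\tau)|$ are of order $w$ throughout the box. Thus
$\hat v/v=1+O(\varepsilon/w)$ at $\tau$ and $2\tau$, and $\hat w\asymp w$. In
particular, $|\hat w-w|\le Cw\delta_2$. The function
\[
\log\frac{v(\tau)}{v(2\tau)}
=\alpha\log2+\log\frac{\psi(\alpha,w)}{\psi(\alpha,2^{-\alpha}w)}
\]
has a bounded derivative in $w$. Its derivative in $\alpha$ tends to $\log2$
uniformly as $w\to0$. Comparing in turn this function, $\log|v(\tau)|$ and
$y(\tau)$ at the two parameters, we get
\begin{gather*}
\delta_1\le C(\varepsilon/w+w\delta_2),\qquad
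\delta_2\le C(\varepsilon/w+\delta_1+\delta_3),\\
\delta_3\le2\varepsilon+Cw(\delta_1+\delta_2+\delta_3).
\end{gather*}
Since $w\to0$ uniformly, $\delta_1+\delta_2+\delta_3\le C\varepsilon/w$. Now
\eqref{eq:inverse} follows from $\log a=-\log w-\alpha\log\tau$ and $b=a\beta$.

\smallskip
\emph{The case $\alpha_++\bar H=1$.} Here we pool all dyadic scales. Put
$\tau_j=2^j\tau_0$ and $Z_j=Y(\tau_j)-Y(2\tau_j)$. Let $n\asymp\log T$ be the
largest integer with $4\tau_{2n}\le T$. The number
\[
c=\frac{(1-\beta)\psi(\alpha,0)}{a\tau_0^\alpha}
\]
ranges over a compact set $\mathcal C$ that does not contain zero. Let
$(\hat\alpha,\hat c)$ minimize
\[
\max_{l\le2n}\Big|\sum_{j=1}^l(2^{j\gamma}Z_j-c')\Big|
\]
over $(\gamma,c')\in[\alpha_-,\alpha_+]\times\mathcal C$. Let $Q$ be the value
of this criterion at $(\alpha,c)$.

By \eqref{eq:v} and \eqref{eq:remainder}, $2^{j\alpha}Z_j-c$ differs from
$2^{j\alpha}(\bar X(\tau_j)-\bar X(\tau_{j+1}))$ by terms whose $L^2$ norms
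have a bounded sum. We have $\alpha\le1-\bar H$ and
$\sup_\omega\sum_j\ell(\tau_j\omega)<\infty$. By \eqref{eq:cov}, the Gaussian
partial sums $W_l=\sum_{j\le l}(2^{j\alpha}Z_j-c)$ therefore have bounded means
and satisfy $\E(W_l-W_{l'})^2\le C|l-l'|$. Comparison with Brownian motion by
the Sudakov--Fernique inequality gives $\E Q\le C\sqrt n$. A union bound shows
that $\mathbb P(Q>\delta n)$ is exponentially small in $n$ for each fixed
$\delta>0$.

Both $(\alpha,c)$ and $(\hat\alpha,\hat c)$ have criterion at most $Q$. Label
them $(\gamma_1,c_1)$ and $(\gamma_2,c_2)$ so that $\gamma_1\ge\gamma_2$. Put
$\lambda=2^{\gamma_2-\gamma_1}$ and $s_l=\sum_{j=1}^l\lambda^j$. Summation by
parts gives $|\sum_{j\le l}\lambda^j(2^{j\gamma_1}Z_j-c_1)|\le Q$, and hence
\[
|c_1s_l-c_2l|\le2Q,\qquad l\le2n .
\]
We take $l=n$ and $l=2n$. Since $s_{2n}=(1+\lambda^n)s_n$, we obtain
$n|c_2|(1-\lambda^n)\le6Q$. Since $\lambda^n\le s_n/n\le1$, it follows that
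$|\hat c-c|\le CQ/n$. It also follows that $|\hat\alpha-\alpha|\le CQ/n^2$ on
the event $\{Q\le\delta n\}$, for a small fixed $\delta$. Thus
\[
\E|\hat\alpha-\alpha|\le Cn^{-3/2},\qquad \E|\hat c-c|\le Cn^{-1/2}.
\]
Finally, let $\hat\beta$ be $Y(T/2)$, truncated to the range of $\beta$. Its
risk is $O(T^{-\alpha_-})$. The estimators
$\hat a=(1-\hat\beta)\psi(\hat\alpha,0)/(\hat c\,\tau_0^{\hat\alpha})$ and
$\hat b=\hat a\hat\beta$ then have risk $O(n^{-1/2})$, as required.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The first stage of the procedure in \cite{ILPCV} works without knowledge of the
noise because it looks close to the origin. We have determined when a late
recording can take its place, for ergodic Gaussian inputs satisfying
Szeg\H{o}'s condition and $b\ne-A$. It can exactly when $J(\alpha)=\infty$. For
fBm this means $\alpha+\bar H\le1$, and Theorem \ref{thm:minimax} gives the
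length of recording needed for a prescribed accuracy over the class
$\mathcal M$. Above the threshold, no late recording establishes with certainty
that the memory belongs to the neuron rather than to its input.

The lower bounds use the freedom to change the law of $G$. They do not apply
when that law is known or confined to a parametric family, since the stationary
covariance may then identify the parameters. We have not treated spectra that
violate \eqref{eq:szego}, nor non-Gaussian inputs with $J(\alpha)<\infty$. The
map $\Psi$ uses the whole infinite recording, and we have constructed
finite-horizon estimators only under \eqref{eq:class}. We leave open whether a
single sequence of such estimators is consistent in the full generality of
Theorem \ref{thm:recovery}.

\begin{thebibliography}{99}

\bibitem{AY} R.~Ashurov and M.~Yamamoto, Stability in recovering the order of a
time-fractional evolution equation, arXiv:2609.30799, 2026.

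\bibitem{BFK} M.~Ben Alaya, M.~Friesen and J.~Kremer, Maximum likelihood
estimation in the ergodic Volterra Ornstein--Uhlenbeck process,
arXiv:2404.05554, 2024.

\bibitem{Bogachev} V.~I.~Bogachev, \emph{Gaussian Measures}, American
Mathematical Society, Providence, 1998.

\bibitem{CKM} P.~Cheridito, H.~Kawaguchi and M.~Maejima, Fractional
Ornstein--Uhlenbeck processes, \emph{Electronic Journal of Probability},
8 (2003), no.~3, 1--14.

\bibitem{HNWY} Y.~Hatano, J.~Nakagawa, S.~Wang and M.~Yamamoto, Determination
of order in fractional diffusion equation, \emph{Journal of
Math-for-Industry}, 5 (2013), 51--57.

\bibitem{HN} J.~Hualde and M.~\O.~Nielsen, Truncated sum-of-squares estimation
of fractional time series models with generalized power law trend, CREATES
Research Paper 2022-07, Aarhus University, 2022.

\bibitem{IR} I.~A.~Ibragimov and Y.~A.~Rozanov, \emph{Gaussian Random
Processes}, Springer, New York, 1978.

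\bibitem{ILPCV} P.~Ilmonen, M.~Laurikkala, E.~Pirozzi, L.~Caputo and
L.~Viitasaari, Parameter estimation in generalized fractional neuronal models,
arXiv:2606.09328, 2026.

\bibitem{Vasicek} P.~Ilmonen, M.~Laurikkala, K.~Ralchenko, T.~Sottinen and
L.~Viitasaari, Data driven modeling of multiple interest rates with generalized
Vasicek-type models, arXiv:2509.03208, 2025.

\bibitem{Koosis} P.~Koosis, \emph{Introduction to $H_p$ Spaces}, second
edition, Cambridge University Press, Cambridge, 1998.

\bibitem{Mainardi} F.~Mainardi, \emph{Fractional Calculus and Waves in Linear
Viscoelasticity}, Imperial College Press, London, 2010.

\bibitem{Pirozzi} E.~Pirozzi, Colored noise and a stochastic fractional model
for correlated inputs and adaptation in neuronal firing, \emph{Biological
Cybernetics}, 112 (2018), 25--39.

\bibitem{Rob} P.~M.~Robinson, Inference on power law spatial trends,
\emph{Bernoulli}, 18 (2012), no.~2, 644--677.

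\bibitem{Teka} W.~Teka, T.~M.~Marinov and F.~Santamaria, Neuronal spike timing
adaptation described with a fractional leaky integrate-and-fire model,
\emph{PLoS Computational Biology}, 10 (2014), no.~3, e1003526.

\bibitem{Tok} N.~Tokmagambetov, Late-time fractional-order identification in
Caputo diffusion equation, arXiv:2607.01898, 2026.

\bibitem{Tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric
Estimation}, Springer, New York, 2009.

\bibitem{Vout} M.~Voutilainen, L.~Viitasaari, P.~Ilmonen, S.~Torres and
C.~Tudor, Vector-valued generalized Ornstein--Uhlenbeck processes: properties
and parameter estimation, \emph{Scandinavian Journal of Statistics},
49 (2022), no.~3, 992--1022.

\bibitem{Wu} C.-F.~Wu, Asymptotic theory of nonlinear least squares estimation,
\emph{Annals of Statistics}, 9 (1981), no.~3, 501--513.

\end{thebibliography}
\end{document}
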